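# How Much Stationarity Does a Self-controlled Case Series Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent adverse events often cluster within individuals, which invalidates both Poisson and permutation analyses of a self-controlled case series (SCCS). An alternative is to assume only that the untreated outcome process is stationary. We determine how many cases a test of no effect then needs if it is to be valid in finite samples. Let the risk window contain $m$ time points and let the rate ratio be $1+\delta$. If only the event rate is stationary, the required number of cases exceeds that under the Poisson model by a factor of order $1+\delta m$, and every valid test becomes powerless as the time grid is refined. If the joint distributions of $r\ge2$ outcomes are stationary, the factor is of order $x/\log(1+x)$, where $x=\delta m/r^2$. Under full stationarity, there is asymptotically no loss of power. For this case we give a test that keeps at most two events per individual and age group. With rare events and an interior risk window, it matches the expected log evidence of the Poisson likelihood ratio whenever any valid procedure can, which is exactly when at most half of the events are attributable to treatment. These gains do not extend to estimation of the rate ratio.

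## 1. Introduction

Studies of vaccine safety often concern events that recur. A child with one convulsion, for example, may have another a few days later. The SCCS design (Farrington, 1995; Farrington et al., 2018) compares periods within the same individual, and its standard analysis treats such events as independent.

One response to clustering is to model it (Farrington and Hocine, 2010; Simpson, 2013). Another is to rely on asymptotics, since the conditional Poisson estimator remains consistent when only the mean is correctly specified (Wooldridge, 1999).

Recently, Perényi, Piccininni and Stensrud (2026) gave a causal account of the design that starts from stationarity of the potential outcomes. They proposed two tests of the sharp null hypothesis. Their permutation test is exact, but it requires interchangeable outcomes, and its simulated type I error reached 0.27 under serial correlation. Their bootstrap test requires only marginal stationarity, but its guarantee is asymptotic. This raises the question of how much stationarity is needed for a test to be both exact and powerful.

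Finite-sample tests based on stationarity exist in the time series literature. The shift tests of Harris (2020) and Yuan and Shou (2024) compare one pair of series, and achieve validity by roughly doubling the p-value. Larsson et al. (2025) describe the form of all valid tests of a hypothesis defined by linear constraints. These results do not give the number of cases required, or say whether the power of the Poisson analysis can be recovered.

In this work, we find the required number of cases for every order of stationarity, with matching upper and lower bounds (Proposition 2). We then construct a test that is valid under every stationary pattern of clustering, and establish when this protection costs nothing (Propositions 4–7). All proofs are in the Appendix.

## 2. A motivating case series

Suppose that individuals are followed for $t$ time points, and let $Y_k\in\{0,1\}$ indicate an event at time $k$. Cases are individuals with $S_t=\sum_kY_k>0$. To fix ideas, suppose that there are no covariates and that everyone is vaccinated once, at the same time. The susceptibility indicator $V_k$ equals 1 on a window of $m<t$ consecutive time points and 0 elsewhere. For $\delta\ge0$, write
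$$
v=\frac mt,\qquad q_k=\frac{1+\delta V_k}{t+\delta m}.
$$

**Definition 1 (Poisson case series).** Let $N$ be Poisson with mean $\lambda$, conditioned to be positive, with $N=1$ if $\lambda=0$. Draw $N$ independent times from $q$, and set $Y_k=1$ if time $k$ is drawn. The law of $\overline Y_t=(Y_1,\dots,Y_t)$ is denoted by $Q_{\delta,\lambda}$, or simply $Q$.

This is the standard SCCS model with rate ratio $1+\delta$, recorded on a grid. The value $\lambda=0$ is the limit of a rare outcome. We ask what an investigator loses when the data follow $Q$, but the test must remain valid under clustering.

## 3. Data generation

For validity, we use the general setting of Perényi et al. (2026). Individuals are independent and identically distributed, with unmeasured time-fixed covariates $U$, measured covariates $L_k$ and treatments $A_k$. The treatment history determines $V_k$. Overbars denote histories, superscripts denote potential outcomes, and we assume consistency and complete follow-up. A *segment* is a maximal interval on which $L_k$ is constant, such as an age group.

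**Hypothesis 1 (Sharp null).** $\overline Y_t^{\overline a_t}=\overline Y_t^{\overline 0}$ for every $\overline a_t$.

**Assumption 1 (Treatment exchangeability).** $\overline A_t$ is independent of $\overline Y_t^{\overline 0}$ given $(U,\overline L_t)$.

**Definition 2 (Order of stationarity).** A finite, possibly signed, measure $\nu$ on $\{0,1\}^t$ is *stationary of order $r$* if
$$
\nu(Y_k=1\text{ for all }k\in S)=\nu(Y_{k+1}=1\text{ for all }k\in S)
$$
for every nonempty $S\subset\{1,\dots,t-1\}$ with $|S|\le r$. It is *fully stationary* if this holds for all $r$.

**Assumption 2 (Stationarity of order $r$).** Given $(U,\overline L_t)$, the law of the untreated potential outcomes on each segment is stationary of order $r$.

Order 1 says that the event rate is constant within a segment. This is what the bootstrap test of Perényi et al. uses. Order 2 adds that the probability of a pair of events depends only on their distance.

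Full stationarity is weaker than the interchangeability required by their permutation test. For example, it holds in their simulations with autoregressive noise, where that test failed. It places no limit on the strength or range of the dependence, within or between segments.

In the setting of Section 2, the possible null laws of a case form the set $\mathcal P_r$ of probability laws on $\{0,1\}^t\setminus\{0\}$ that are stationary of order $r$. Indeed, conditioning on $S_t>0$ divides all probabilities in Definition 2 by the same constant. We write $\mathcal P_\infty$ for the fully stationary laws.

## 4. The required number of cases

We begin with marginal stationarity, in the setting of Section 2.

**Proposition 1.** *For all $\delta>0$ and $\lambda\ge0$, there is a $P\in\mathcal P_1$ such that $Q(y)\le e^{(1+\lambda)\delta/t}P(y)$ for every $y$. Hence a test based on $n$ cases that has level $\alpha$ over $\mathcal P_1$ has power at most*
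$$
\alpha\exp\{(1+\lambda)n\delta/t\}
$$
*against $Q$.*

For fixed $n$, the bound tends to $\alpha$ as the time grid is refined. Thus the limit that justifies the Poisson model under independence leaves no useful test under marginal stationarity. This does not contradict the pointwise asymptotic validity of the bootstrap test, but shows that no recalibration can make it both valid and powerful uniformly in $t$. The argument is a contamination argument of the kind introduced by Bahadur and Savage (1956).

Our main result describes what is gained from each further order. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n_r$ be the smallest number of cases for which some possibly randomised test has level $\alpha$ over $\mathcal P_r$ and power at least $1-\beta$ against $Q_{\delta,\lambda}$. Define $n_{\rm Pois}$ in the same way, with $Q_{0,\lambda}$ as the only null law. Let
$$
F(x)=\frac{x}{\log(1+x)} .
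$$

**Proposition 2 (The price of stationarity of order $r$).** *Uniformly over $1\le m\le t/5$, $0<\delta\le1$, $0\le\lambda\le1$ and $2\le r\le t$,*
$$
n_{\rm Pois}\asymp\frac{t}{\delta^2m},\qquad
\frac{n_1}{n_{\rm Pois}}\asymp1+\delta m,\qquad
\frac{n_r}{n_{\rm Pois}}\asymp F\!\left(\frac{\delta m}{r^2}\right).
$$
*Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\alpha$ and $\beta$.*

Stationarity of pairs therefore improves on stationarity of rates, but only by a logarithmic factor. No fixed order suffices in continuous time, where $m\to\infty$ with $m/t$ fixed. The Poisson sample size is recovered, up to a constant, exactly when $r$ is at least of order $\sqrt{\delta m}$.

The square root has the same origin as in approximate inclusion–exclusion (Linial and Nisan, 1990) and in polynomial approximation of Boolean functions (Nisan and Szegedy, 1994). We borrow the use of Chebyshev polynomials and Markov's polynomial inequality from that literature. The logarithm comes from the sharp edge of the risk window, which is hard for a stationary process to imitate.

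## 5. Estimation

The estimand of Perényi et al. is the cumulative rate ratio $CRR_m$ of a target trial. Strong stationarity assumptions do not help with this quantity.

Consider the model $\mathcal M$ in which $Y_k=Y_k^{V_k}$ and the pairs $(Y_k^0,Y_k^1)$, $k=1,\dots,t$, are exchangeable, with $E[Y_1^0]>0$. In this model $CRR_m=E[Y_1^1]/E[Y_1^0]$.

**Proposition 3.** *Under the conditions of Proposition 2 with $\lambda>0$, testing $CRR_m=1$ in $\mathcal M$ at level $\alpha$, with power $1-\beta$ against $Q$, requires a number of cases of exact order $(1+\delta m)\,n_{\rm Pois}$. Every confidence set with coverage $1-\alpha$ over $\mathcal M$ contains 1 with $Q$-probability at least $1-\alpha\exp\{(1+\lambda)n\delta/t\}$.*

In the same model, the sharp null can be tested with order $n_{\rm Pois}$ cases. This quantifies the distinction between testing and estimation drawn by Perényi et al.

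## 6. Testing

### 6.1 A two-sided washout

Clustered events are often reduced to episodes, by discarding any event that closely follows another. The same device is known as runs declustering (Smith and Weissman, 1994). It fails near the start of follow-up, where earlier events cannot be seen. More generally, locations selected from a stationary process on an interval need not be uniformly distributed (Samorodnitsky and Shen, 2013).

However, a stationary process ends episodes at the same rate as it starts them. We can therefore count ends in the first half of a segment and starts in the second. Label the segment $1,\dots,\tau$, let $h=\lfloor\tau/2\rfloor$, and define the retained events by
$$
R_k=\begin{cases}
Y_k\,\mathbb I(Y_{k+1}=\dots=Y_{k+h}=0),&k\le h,\\
Y_k\,\mathbb I(Y_{k-h}=\dots=Y_{k-1}=0),&k>h.
\end{cases}\tag{1}
$$

**Proposition 4.** *Rule (1) has the following properties.*

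*(i) If the segment contains exactly one event, that event is retained.*

*(ii) Under every fully stationary law, $E[R_k]$ does not depend on $k$.*

*(iii) At most two events are retained.*

*For $\tau\ge3$, no rule satisfying (i) and (ii), even a randomised one, always retains at most one event.*

In particular, neither the first event nor a randomly chosen event can be used in place of (1).

**Algorithm 1 (Washout test).**

1. For each case $i$, list the segments $I$ whose susceptible fraction $v_{iI}$ lies strictly between 0 and 1. Apply (1) to each.
2. Choose $\theta_{iI}\ge0$ with $\sum_I\theta_{iI}\le1/2$, using only the treatment and covariate histories of that case.
3. Compute
$$
W_i=1+\sum_I\theta_{iI}\sum_{k\in I}\left(\frac{V_{ik}}{v_{iI}}-1\right)R_{ik}.
$$
4. Reject if $\prod_iW_i\ge1/\alpha$.

**Proposition 5.** *Suppose that Hypothesis 1 and Assumption 1 hold, and that Assumption 2 holds for all $r$. Then $W_i\ge0$ and $W_i$ has mean 1 among cases. Algorithm 1 therefore has level $\alpha$ for every sample size and every time grid.*

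The last two steps are a standard betting test for a bounded mean (Waudby-Smith and Ramdas, 2024). The role of (1) is to supply a bound that does not depend on $t$. The product can be averaged over several choices of $\theta$, and protective effects are handled by replacing $V$ with $1-V$.

### 6.2 Optimality

Return to Section 2. An *e-value* is a nonnegative statistic with mean at most 1 under every null law. Its usual measure of performance is the expected logarithm under the alternative (Grünwald et al., 2024).

Let $G$ be the supremum of $E_Q[\log W]$ over e-values for $\mathcal P_\infty$. For $\lambda=0$, the corresponding value under the Poisson null is $G_{\rm Pois}=\sum_kq_k\log(tq_k)$. The fraction of events attributable to treatment is
$$
\xi=\frac{\delta v}{1+\delta v}.
$$

**Proposition 6 (Threshold at one half).** *Let $\lambda=0$ and $\delta>0$.*

*(i) If $\xi\le1/2$, then $G=G_{\rm Pois}$, and Algorithm 1 attains this value with $\theta=\xi$.*

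*(ii) If $\xi>1/2$ and $V_1=V_t=0$, then $G<G_{\rm Pois}$. If, moreover, the window is centred in the follow-up period, Algorithm 1 attains $G$ with $\theta=1/2$.*

In case (i), $W_i$ equals the ordinary SCCS likelihood ratio for every case with one event. The washout extends that ratio to recurrent events so that its mean is 1 under every stationary law.

Thresholding an e-value is conservative at a fixed level, so we also compare the best attainable powers. Let $\pi_\infty(\alpha)$ and $\pi_{\rm Pois}(\alpha)$ be the greatest powers against $Q$, with $n$ cases, of level-$\alpha$ tests of $\mathcal P_\infty$ and of $Q_{0,\lambda}$.

**Proposition 7.** *(i) Let $\lambda=0$ and $\kappa=\frac{1+v}2\log\frac{1+v}{2v}-\frac{1-v}2\log2$. If $e^{-n\kappa}<\alpha\le P\{\mathrm{Bin}(n,v)\ge nv\}$, then for every $\delta>0$,*
$$
\pi_{\rm Pois}(\alpha-e^{-n\kappa})\le\pi_\infty(\alpha)\le\pi_{\rm Pois}(\alpha).
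$$

*(ii) Fix $\lambda\ge0$ and $c>0$. If $n,t\to\infty$ with $\delta=c/\sqrt n$ and $v\to v_0\in(0,1)$, then $\pi_{\rm Pois}(\alpha)-\pi_\infty(\alpha)\to0$.*

## 7. Numerical example

Consider 100 cases of a rare outcome, each followed daily for 365 days, with a 42-day risk window and a rate ratio of 2. At level 0.05, the one-sided Poisson analysis has power of about 0.8, by the normal approximation.

Under marginal stationarity, Proposition 1 limits the power of every valid test to $0.05\,e^{100/365}<0.066$. Equivalently, any test with power 0.8 has type I error above 0.6 under some marginally stationary null.

Under full stationarity, $\kappa>0.57$, so the loss of attainable power is at most that from lowering the level by $e^{-57}$. The condition $\xi\le1/2$ holds for rate ratios up to $1+365/42\approx9.7$.

## 8. Discussion

Whether an SCCS admits a powerful exact test depends on what is assumed to be stationary. A stationary event rate is not enough on a fine time grid, while a stationary event process is essentially as useful as a Poisson process. The proof of Proposition 4 uses even less: the probability of an event-free interval must not depend on its position, for intervals of lengths $h$ and $h+1$. This is an assumption about *risks* rather than *rates*, and may be easier to assess on subject-matter grounds.

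The results have limits. The validity of Algorithm 1 allows covariates and multiple doses, but the optimality results concern the design of Section 2. The lower bounds for finite $r$ use rare individuals with many events, so a known small bound on event counts would give a different problem. Finally, we do not cover events that alter later vaccination or end follow-up.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* 51.

Farrington, C. P. and Hocine, M. N. (2010). Within-individual dependence in self-controlled case series models for recurrent events. *J. R. Statist. Soc. C* 59.

Farrington, P., Whitaker, H. and Ghebremichael Weldeselassie, Y. (2018). *Self-Controlled Case Series Studies: A Modelling Guide with R*. CRC Press.

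Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Statist. Soc. B* 86.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Larsson, M., Ramdas, A. and Ruf, J. (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Perényi, G., Piccininni, M. and Stensrud, M. J. (2026). Causal inference from self-controlled case series. arXiv:2611.03531.

Samorodnitsky, G. and Shen, Y. (2013). Intrinsic location functionals of stationary processes. *Stoch. Process. Appl.* 123.

Simpson, S. E. (2013). A positive event dependence model for self-controlled case series with applications in postmarketing surveillance. *Biometrics* 69.

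Smith, R. L. and Weissman, I. (1994). Estimating the extremal index. *J. R. Statist. Soc. B* 56.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Statist. Soc. B* 86.

Wooldridge, J. M. (1999). Distribution-free estimation of some nonlinear panel data models. *J. Econometrics* 90.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLOS Biol.* 22.

## Appendix A. Proofs

We write $\mathbf e_k$ for the outcome vector whose only event is at time $k$, and $[y]$ for the unit mass at $y$. For $\lambda>0$, let $Q^*$ be the law of independent $Y_k\sim\mathrm{Bernoulli}(1-e^{-\lambda q_k})$. Then $Q$ is $Q^*$ conditioned on $S_t>0$, an event of probability $1-e^{-\lambda}$.

### A.1 Proof of Proposition 1

Let $\varepsilon=\delta/(t+\delta m)\le\delta/t$ be the difference between the two values of $q_k$. The measure
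$$
\nu_1=\sum_kq_k[\mathbf e_k]+\varepsilon\,[(1-V_1,\dots,1-V_t)]\tag{2}
$$
is stationary of order 1. For $\lambda=0$, take $P=\nu_1/(1+\varepsilon)$.

For $\lambda>0$, draw from $Q^*$. Independently, with probability $1-e^{-\lambda\varepsilon}$, add an event at every time outside the window. All marginal event probabilities are now equal, and the probability of being a case is $1-e^{-\lambda(1+\varepsilon)}\le(1+\varepsilon)(1-e^{-\lambda})$. The law $P$ of a case therefore lies in $\mathcal P_1$ and satisfies $P(y)\ge e^{-\lambda\varepsilon}Q(y)/(1+\varepsilon)$.

In both cases $Q\le e^{(1+\lambda)\varepsilon}P$. Taking products over cases gives the power bound. ∎

### A.2 Proof of Proposition 2: lower bounds

By data processing, a test with the required level and power satisfies
$$
n\,\mathrm{KL}(Q\|P)\ge\mathrm{KL}\{\mathrm{Bernoulli}(1-\beta)\,\|\,\mathrm{Bernoulli}(\alpha)\}>0\tag{3}
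$$
for every null law $P$. We construct null laws close to $Q$.

**Lemma 1.** *Let $\lambda\le1$, let $\tilde q$ be a positive probability vector, and let $\nu$ be a nonnegative measure of total mass $|\nu|$. Suppose that $\nu$ is stationary of order $r$ and that $\nu(\mathbf e_k)\ge\tilde q_k$ for all $k$. Then some $P\in\mathcal P_r$ satisfies*
$$
\mathrm{KL}(Q\|P)\le2\Big\{\sum_k\frac{(q_k-\tilde q_k)^2}{\tilde q_k}+\log|\nu|\Big\}.
$$

*Proof.* Remove the mass of $\nu$ at 0 and normalise. This gives $\bar\nu\in\mathcal P_r$ with $\bar\nu(\mathbf e_k)\ge\tilde q_k/|\nu|$. Let $P$ be the law of the coordinatewise maximum of $N$ independent draws from $\bar\nu$, with $N$ as in Definition 1.

By inclusion–exclusion, stationarity of order $r$ is equivalent to shift invariance of the probability of no event in $S$, for $|S|\le r$. Under $P$ this probability is $E[\bar\nu(\text{no event in }S)^N]$, so $P\in\mathcal P_r$.

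The same construction applied to $\sum_kq_k[\mathbf e_k]$ gives $Q$. Hence
$$
\mathrm{KL}(Q\|P)\le E[N]\sum_kq_k\log\{q_k/\bar\nu(\mathbf e_k)\}.
$$
Finally, $E[N]\le1+\lambda\le2$, and $\mathrm{KL}(q\|\tilde q)$ is at most the chi-squared divergence. ∎

Take $\tilde q_k=1/t$ and $\nu=\sum_k[\mathbf e_k]/t$. Then $P=Q_{0,\lambda}$, and $\mathrm{KL}(Q\|P)\le2\delta^2v$. By (3), $n_r\ge n_{\rm Pois}\gtrsim t/(\delta^2m)$ for all $r$.

Taking $\tilde q=q$ and $\nu=\nu_1$ gives $n_1\gtrsim t/\delta$. Together, these prove the lower bound for $r=1$.

For $r\ge2$, let $x=\delta m/r^2$. If $x\le1$, then $F(x)<2$ and the first bound suffices. For $x>1$, we cancel the nonconstant part of $q$ one frequency at a time.

**Lemma 2.** *For all real $\omega$ and $\phi$, there is a nonnegative measure $\rho$ on $\{0,1\}^t$, of mass at most $8r^2$, such that $\rho+\sum_k\cos(\omega k+\phi)[\mathbf e_k]$ is stationary of order $r$.*

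*Proof.* Markov's polynomial inequality gives $|g'(0)|\le2r^2\max_{[0,1]}|g|$ for polynomials $g$ of degree at most $r$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $[0,1]$, of total variation at most $2r^2$, represents $g\mapsto g'(0)$ on these polynomials. Thus $\int p\,d\sigma=1$, and $\int p^j\,d\sigma=0$ for $2\le j\le r$.

Let $B_{p,\vartheta}$ be the law of independent Bernoulli variables with means $p\{1+\cos(\omega k+\vartheta)\}/2$. Define
$$
\rho=4\int_0^{2\pi}\!\!\int_0^1B_{p,\vartheta}\,\big\{|\sigma|(dp)-\cos(\vartheta-\phi)\,\sigma(dp)\big\}\,\frac{d\vartheta}{2\pi}.
$$
This measure is nonnegative and has mass at most $8r^2$.

The term involving $|\sigma|$ is fully stationary, because shifting $k$ amounts to shifting $\vartheta$. Consider the contribution of the other term to the event $\{Y_k=1\text{ for all }k\in S\}$. It contains the factor $\int p^{|S|}d\sigma$, so it vanishes for $2\le|S|\le r$. For $S=\{k\}$, it equals
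$$
-2\int_0^{2\pi}\cos(\vartheta-\phi)\{1+\cos(\omega k+\vartheta)\}\frac{d\vartheta}{2\pi}=-\cos(\omega k+\phi).
$$
This cancels the contribution of the point masses. ∎

Let $K=\lceil\delta t/r^2\rceil$, so that $K\le\lceil t/4\rceil\le t/2$. The Fourier coefficients $\hat V_j=t^{-1}\sum_kV_ke^{-2\pi ijk/t}$ are geometric sums, and satisfy
$$
|\hat V_j|\le\min\{v,1/(2|j|)\},\qquad0<|j|\le t/2 .
$$
Define the Fejér mean and the corresponding probability vector by
$$
\tilde V_k=\sum_{|j|<K}(1-|j|/K)\hat V_je^{2\pi ijk/t},\qquad\tilde q_k=\frac{1+\delta\tilde V_k}{t+\delta m}.
$$
The Fejér kernel is nonnegative, so $\tilde V_k\ge0$. Also $\sum_k\tilde V_k=m$. By Parseval's identity,
$$
\sum_k\frac{(q_k-\tilde q_k)^2}{\tilde q_k}\le\frac{\delta^2}t\sum_k(V_k-\tilde V_k)^2\le\frac{\delta^2}2\sum_{j\ge1}\min(K^{-2},j^{-2})\le\frac{\delta^2}K\le\frac{\delta r^2}t .
$$

Write $\tilde q_k=1/t+\sum_{j=1}^{K-1}w_j\cos(2\pi jk/t+\phi_j)$, where $0\le w_j\le2\delta|\hat V_j|/t$. Since $v(K-1)\le x$,
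$$
\sum_jw_j\le\frac{2\delta}t\sum_{j=1}^{K-1}\frac{2v}{1+2vj}\le\frac{2\delta}t\log(1+2x)\le\frac{4\delta}t\log(1+x).
$$
Let $\rho_j$ be the measure of Lemma 2 for the $j$th cosine. Then $\nu=\sum_k\tilde q_k[\mathbf e_k]+\sum_jw_j\rho_j$ is nonnegative and stationary of order $r$, and
$$
|\nu|\le1+32(\delta r^2/t)\log(1+x).
$$
Since $\log(1+x)>1/2$, Lemma 1 gives a $P\in\mathcal P_r$ with
$$
\mathrm{KL}(Q\|P)\le68\,\frac{\delta r^2}t\log(1+x)=\frac{68\,\delta^2m}{t\,F(x)} .
$$
The lower bound follows from (3). ∎

### A.3 Proof of Proposition 2: upper bounds

**Lemma 3.** *Suppose that $\psi$ has mean zero under every null law. Suppose also that, for some $C\ge1$ and $0<\gamma\le1$,*
$$
\psi\ge-C,\qquad E_Q[\psi]\ge\gamma/C,\qquad E_Q[\psi^2]\le C\gamma .
$$
*Then level $\alpha$ and power $1-\beta$ are attainable with at most $C'/\gamma$ cases, where $C'$ depends only on $C$, $\alpha$ and $\beta$.*

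*Proof.* Let $\varphi=\psi/(2C^2)$ and $\gamma'=E_Q[\varphi]\ge\gamma/(2C^3)$. Then $\varphi\ge-1/2$ and $E_Q[\varphi^2]\le\gamma'/2$. Reject if $\prod_i(1+\varphi_i)\ge1/\alpha$. This test has level $\alpha$ by Markov's inequality.

For $z\ge-1/2$, we have $\log(1+z)\ge z-z^2$ and $|\log(1+z)|\le2|z|$. Under $Q$, the variable $\log(1+\varphi)$ therefore has mean at least $\gamma'/2$ and variance at most $2\gamma'$. If $n\gamma'\ge4\log(1/\alpha)$, Chebyshev's inequality bounds the type II error by $32/(n\gamma')$. ∎

*The statistic.* Suppose that $r\ge2$, and let
$$
d=\min(\lfloor r/2\rfloor,\lfloor\sqrt m\rfloor),\qquad b=d^2,\qquad J=\lfloor m/b\rfloor\ge m/(2b).
$$
Since $t\ge5m$, we may assume, reversing time if necessary, that at least $2m$ time points follow the window. Take consecutive blocks of length $b$, indexed by $j=1-J,\dots,2J$, with block 0 ending where the window ends. Blocks $j\le0$ lie inside the window and the others lie outside it.

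The function
$$
g(z)=\sin^2\!\big(d\arcsin\sqrt{z/b}\big)=\tfrac12\big[1-\cos\{d\arccos(1-2z/b)\}\big]
$$
is a polynomial of degree $d$ that maps $[0,b]$ into $[0,1]$. It satisfies $g(0)=0$. Since $d\arcsin(1/d)\in[1,\pi/2]$, it also satisfies $g(1)\ge\sin^21>0.7$.

Let $Z_j$ be $g$ applied to the number of events in block $j$. With $c_j=\min(\delta,1/j)$, define
$$
X_s=\sum_{j=1}^Jc_j(Z_{s+1-j}-Z_{s+j})\quad(0\le s\le J),\qquad T=\frac1J\sum_{s=1}^JX_s^2,
$$
$$
\psi=X_0+\frac{X_0^2-T}{150}.
$$

*Null mean.* The $Z_j$ are translates of one polynomial in the outcomes, of degree at most $d$. The $X_s^2$ are translates of one polynomial of degree at most $2d\le r$. Hence $E_P[\psi]=0$ for every $P\in\mathcal P_r$.

*Lower bound on $\psi$.* The filter $Z\mapsto X$ has a Fourier multiplier of modulus $2|\sum_jc_j\sin\{(j-\frac12)\omega\}|$. Let $0<\omega\le\pi$. The terms with $j\le1/\omega$ contribute at most 1 to the sum, because each is at most $\omega$ in absolute value.

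The partial sums of $\sin\{(j-\frac12)\omega\}$ equal $\sin^2(j\omega/2)/\sin(\omega/2)$ and lie in $[0,\pi/\omega]$. For $j>1/\omega$, the $c_j$ are nonincreasing and less than $\omega$. By Abel summation, these terms contribute at most $\pi$.

The multiplier is thus bounded by $2(1+\pi)<9$. Extending $Z$ by zero and using Parseval's identity,
$$
T\le81J^{-1}\sum_jZ_j^2\le243 .
$$
Since $z+z^2/150\ge-37.5$ for all $z$, we obtain $\psi\ge-40$.

*Moments under the alternative.* Suppose that $\lambda>0$, and work under $Q^*$, where the $Z_j$ are independent. Put
$$
u=\lambda b/t,\qquad\ell=\sum_{j=1}^Jc_j,\qquad\Gamma=\delta u\ell\le uJ\le1/5 .
$$
Let $\zeta$ be the sum of $\lambda q_k$ over a block. Then $\zeta\le2u\le2/5$, and the corresponding $Z_j$ has mean
$$
\mu(\zeta)=E[g\{\mathrm{Bin}(b,1-e^{-\zeta/b})\}]\le\zeta .
$$
With $N'\sim\mathrm{Bin}(b-1,1-e^{-\zeta/b})$,
$$
\mu'(\zeta)=e^{-\zeta/b}E[g(N'+1)-g(N')].
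$$
For $\zeta\le2/5$, both $e^{-\zeta/b}$ and $P(N'=0)$ exceed $0.67$. Therefore
$$
1\ge\mu'(\zeta)\ge0.67\,(0.7\times0.67-0.33)>0.09 .
$$
The values of $\zeta$ inside and outside the window differ by an amount in $[5\delta u/6,\delta u]$. Using also $\mathrm{Var}(Z_j)\le2u$ and $\sum_jc_j^2\le\delta\ell$, we find that for every $s$,
$$
E[X_0]\ge\Gamma/15,\qquad|E[X_s]|\le\Gamma,\qquad\mathrm{Var}(X_s)\le4\Gamma .\tag{4}
$$
Consequently $E[X_s^2]\le5\Gamma$, $E[T]\le5\Gamma$ and $E[\psi]\ge\Gamma/30$.

The centred summands of $X_0$ are independent and bounded by 1. The fourth central moment of $X_0$ is therefore at most $\mathrm{Var}(X_0)+3\mathrm{Var}(X_0)^2$. Also $E[T^2]\le243\,E[T]$. It follows that $E[\psi^2]\le C_0\Gamma$ for an absolute constant $C_0$.

Now $\psi$ vanishes for non-cases, and $\lambda/2\le1-e^{-\lambda}\le\lambda$. With $\gamma=\Gamma/\lambda=\delta b\ell/t\le1$, we obtain
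$$
E_Q[\psi]\ge\gamma/30,\qquad E_Q[\psi^2]\le2C_0\gamma .
$$
These bounds extend to $\lambda=0$ by continuity, so Lemma 3 applies.

*The size of $\gamma$.* Since $\delta\le1$,
$$
c_j\ge\frac{\delta}{1+\delta(j-1)}\ge\log\frac{1+\delta j}{1+\delta(j-1)} .
$$
Thus $\ell\ge\log(1+\delta J)$, and
$$
\gamma\ge\frac{\delta^2m}{2t\,F\{\delta m/(2b)\}} .
$$
Either $b\ge r^2/9$ or $b\ge m/4$. The function $F$ is increasing and at least 1, and it satisfies $F(2)<2$ and $F(4.5x)\le4.5F(x)$. In both cases, therefore, $\gamma\ge\delta^2m/\{9tF(\delta m/r^2)\}$. This proves the upper bound for $r\ge2$. Taking $r=t$ proves the upper bound for $n_{\rm Pois}$.

*The case $r=1$.* Take $d=b=1$, $J=m$, $c_j=\min(\delta,1/m)$ and $\psi=X_0$. Then $|\psi|\le1$, and $\psi$ has mean zero over $\mathcal P_1$. The derivation of (4) used only $0\le c_j\le\delta$. Lemma 3 therefore applies with
$$
\gamma=\frac{\delta\min(\delta m,1)}t\ge\frac{\delta^2m}{t(1+\delta m)} .\qquad∎
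$$

### A.4 Proof of Proposition 3

If $CRR_m=1$ in $\mathcal M$, the law of a case lies in $\mathcal P_1$. Hence $n_1$ cases suffice.

Conversely, let $q_+$ and $q_-$ be the values of $q_k$ inside and outside the window. Let the $Y^1_k$ be independent $\mathrm{Bernoulli}(1-e^{-\lambda q_+})$ variables. Independently, let $Y^0$ be identically 1 with probability $1-e^{-\lambda(q_+-q_-)}$, and otherwise consist of independent $\mathrm{Bernoulli}(1-e^{-\lambda q_-})$ variables.

This cohort belongs to $\mathcal M$ and has $CRR_m=1$. Its cases have the law $P$ of Appendix A.1. Proposition 1 then gives the statement about confidence sets, and shows that order $t/\delta$ cases are needed. The law $Q_{0,\lambda}$ is also null, so at least $n_{\rm Pois}$ cases are needed. The larger of these two bounds has order $(1+\delta m)\,n_{\rm Pois}$. ∎

### A.5 Proof of Proposition 4

Part (i) is immediate. For (ii), let $z_j$ be the probability that a given interval of $j$ time points has no event. By stationarity, $z_j$ does not depend on the position of the interval. Both lines of (1) give $E[R_k]=z_h-z_{h+1}$. This argument applies to any integer $0\le h\le\tau/2$.

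For (iii), any two points of $\{1,\dots,h\}$ are within distance $h$ of each other. The same holds for $\{h+1,\dots,\tau\}$, since $\tau\le2h+1$. Each of these sets therefore contains at most one retained event.

Finally, consider events that recur with period $\tau-1$ and a uniform phase. This law is stationary, and it is uniform on $\mathbf e_2,\dots,\mathbf e_{\tau-1}$ and $\mathbf e_1+\mathbf e_\tau$. Properties (i) and (ii) force $E[R_1]=E[R_\tau]=1/(\tau-1)$. Both events of the last pattern must therefore be retained. ∎

### A.6 Proof of Proposition 5

By Proposition 4(iii), each inner sum in $W_i$ is at least $-2$, so $W_i\ge0$.

By Hypothesis 1 and Assumption 1, the law of $\overline Y_t$ given $(U,\overline L_t,\overline A_t)$ is that of $\overline Y_t^{\overline0}$ given $(U,\overline L_t)$. Since $\sum_{k\in I}(V_{ik}/v_{iI}-1)=0$, Proposition 4(ii) shows that $W_i-1$ has conditional mean zero. It vanishes for non-cases, so it also has mean zero among cases. Independence of the cases and Markov's inequality complete the proof. ∎

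### A.7 Proof of Proposition 6

The uniform law on the $\mathbf e_k$ is stationary, so every e-value satisfies $\sum_kW(\mathbf e_k)\le t$. By Gibbs' inequality, $E_Q[\log W]\le G_{\rm Pois}$, with equality if and only if
$$
W(\mathbf e_k)=tq_k=1+\xi(V_k/v-1)\quad\text{for all }k.\tag{5}
$$
If $\xi\le1/2$, Algorithm 1 with $\theta=\xi$ satisfies (5). This proves (i).

For (ii), the supremum $G$ is attained: we may set $W=0$ off the $\mathbf e_k$, and the remaining feasible set is compact. Under the periodic law with period $t-1$, a nonnegative statistic satisfying (5) has mean at least
$$
\frac{t-2(1-\xi)}{t-1}>1 .
$$
Hence $G<G_{\rm Pois}$.

Suppose now that the window is centred. Under the periodic law with period $(t+m)/2$, the vector $\mathbf e_k$ has probability $2/(t+m)$ if $k$ is in the window, and 0 otherwise. Let $P$ mix this law, with weight $2\xi-1$, and the uniform law on the $\mathbf e_k$, with weight $2(1-\xi)$. Then $P\in\mathcal P_\infty$, and
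$$
P(\mathbf e_k)=\begin{cases}2vq_k/(1+v),&V_k=1,\\2q_k,&V_k=0.\end{cases}
$$
The statistic $W^*$ of Algorithm 1 with $\theta=1/2$ therefore satisfies $W^*(\mathbf e_k)=q_k/P(\mathbf e_k)$. For every e-value $W$, Jensen's inequality gives
$$
E_Q[\log(W/W^*)]\le\log\sum_kP(\mathbf e_k)W(\mathbf e_k)\le0 .\qquad∎
$$

### A.8 Proof of Proposition 7

We always have $\pi_\infty\le\pi_{\rm Pois}$, since $Q_{0,\lambda}\in\mathcal P_\infty$.

*Part (i).* Let $P\in\mathcal P_\infty$. Let $p_1$ and $p_0$ be the probabilities that a case has exactly one event, inside and outside the window respectively. Applying Proposition 5 with $\theta=(w-v)/(1-v)$ gives
$$
w\frac{p_1}v+(1-w)\frac{p_0}{1-v}\le1\qquad\text{for }v\le w\le\frac{1+v}2 .
$$
With $w=j/n$, the weighted arithmetic–geometric mean inequality yields
$$
p_1^jp_0^{n-j}\le v^j(1-v)^{n-j}\qquad\text{for }nv\le j\le n(1+v)/2.\tag{6}
$$

The most powerful Poisson test at level $\alpha-e^{-n\kappa}$ is a randomised binomial test based on the number $j$ of events in the window. By the assumption on $\alpha$, it rejects only if $j\ge nv$. Use this test when every case has exactly one event, and otherwise do not reject. Its power against $Q$ is unchanged.

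By (6), outcomes with $j\le n(1+v)/2$ contribute at most $\alpha-e^{-n\kappa}$ to its rejection probability under $P$. For larger $j$, the product in Algorithm 1 with $\theta=1/2$ is at least $e^{n\kappa}$. These outcomes therefore have probability at most $e^{-n\kappa}$, and the test has level $\alpha$.

*Part (ii).* Apply (1) with $h=\lfloor tn^{-1/8}\rfloor$, and let $D=\sum_k(V_k-v)R_k$. For large $n$, we have $h\le t/2$, so $D$ has mean zero over $\mathcal P_\infty$ by Appendix A.5. At most one event is retained up to time $h$, and later retained events are more than $h$ apart. Hence $|D|\le2+n^{1/8}$.

Let $s^2=E[N]v_0(1-v_0)$, fix $\alpha'<\alpha$, and let $z$ be the upper $\alpha'$ quantile of the standard normal distribution. Reject if
$$
\sum_iD_i^2\ge ns^2/2\quad\text{and}\quad\sum_iD_i\ge z\Big(\sum_iD_i^2\Big)^{1/2}.
$$

Any sequence of null laws has a subsequence along which $E[D^2]$ either tends to zero or stays bounded away from zero. In the first case, the rejection probability tends to zero by Markov's inequality. In the second, the bound on $|D|$ gives Lindeberg's condition and $\sum_iD_i^2/(nE[D^2])\to1$ in probability, so the limiting rejection probability is at most $\alpha'$. The test thus has level $\alpha$ over all of $\mathcal P_\infty$ for large $n$.

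To find its power, let $D^*$ be the sum of $V_k-v$ over the $N$ times drawn in Definition 1. Then $|D-D^*|\le N$, and $D=D^*$ unless two of these times are within distance $h$. Under both $Q_{0,\lambda}$ and $Q_{\delta,\lambda}$,
$$
E[(D-D^*)^2]\le E[N^4](2h+1)(1+\delta)/t\to0 .
$$
Under $Q_{0,\lambda}$, the difference $D-D^*$ has mean zero. The chi-squared divergence between the two laws of the drawn times is at most $E[(1+\delta^2v)^N]-1=O(\delta^2)$. By the Cauchy–Schwarz inequality, $D-D^*$ has mean $o(n^{-1/2})$ under $Q_{\delta,\lambda}$.

It follows that, under $Q_{\delta,\lambda}$, the sum $n^{-1/2}\sum_iD_i$ has the same limit as $n^{-1/2}\sum_iD_i^*$, namely $\mathcal N(cs^2,s^2)$. Also $n^{-1}\sum_iD_i^2\to s^2$ in probability. The power therefore tends to $\Phi(cs-z)$.

Finally, the log likelihood ratio of the drawn times is $\delta\sum_iD_i^*-c^2s^2/2+o_P(1)$ under both laws. By the Neyman–Pearson lemma, $\limsup\pi_{\rm Pois}(\alpha)\le\Phi\{cs-\Phi^{-1}(1-\alpha)\}$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎
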